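# SUPERLINEAR CONVERGENCE OF A PREDICTOR-CORRECTOR ALGORITHM FOR SEMIDEFINITE PROGRAMMING IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that superlinear convergence of the Mizuno-Todd-Ye algorithm for semidefinite programming is undecidable, even under strict complementarity. The result concerns the HRVW/KSH/M direction or its dual, in exact arithmetic, with predictor steps that reach the boundary of a fixed neighborhood of the central path, or a fixed fraction of its radius. We construct a single degenerate problem with rational data and a strictly complementary solution, and we compute from each Turing machine a rational, strictly feasible starting point. If the machine runs forever, the duality gap converges with every Q-order less than two. If the machine halts, the gap converges only linearly. Hence no recursively enumerable family of checkable sufficient conditions covers all cases of superlinear convergence. The two standard centrality hypotheses of the local theory are undecidable as well.

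**1. Introduction.** We study the semidefinite programming (SDP) problem

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{1.1}$$

together with its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1.2}$$

All matrices here are symmetric of order $n$, the $A_i$ are linearly independent, and $X\bullet S=\mathrm{Tr}(XS)$. For a sequence of iterates we write $\mu_k=X^k\bullet S^k/n$.

In linear programming, the predictor-corrector algorithm of Mizuno, Todd and Ye [15] is polynomial, and its gap converges quadratically without any nondegeneracy assumption [22]. Kojima, Shida and Shindoh [10] and Potra and Sheng [18] extended it to SDP with the HRVW/KSH/M direction [7, 12, 17]. The complexity bound carries over, but the known local results use some of the following hypotheses:

- A1 There is an optimal solution with $X^*+S^*\succ0$.
- A2 The problem is nondegenerate.
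- A3 $\|(X^k)^{1/2}S^k(X^k)^{1/2}/\mu_k-I\|_F\to0$.
- A4 $X^kS^k/\sqrt{\mu_k}\to0$.

Superlinear convergence was proved under A1–A3 in [10], where an example suggests that a hypothesis like A3 is needed. Potra and Sheng [19] showed that A1 and A4 suffice. Ji, Potra and Sheng [8], whose paper is our starting point, extended this result to a class of Monteiro-Zhang directions.

Other work changes the algorithm. One can shrink the neighborhood [13] or use the Alizadeh-Haeberly-Overton direction [9, 11]. Recently, higher-order predictors on reparametrized paths were shown to converge superlinearly without A1, under a uniform regularity condition [16]. For the unmodified algorithm, Sim [20, 21] proved superlinear convergence on semidefinite feasibility problems from suitable starting points.

Hypotheses A1 and A2 are properties of the data, whereas A3 and A4 describe the infinite sequence that one is trying to understand. It is natural to ask for a verifiable condition on the data and the starting point that says exactly when the unmodified algorithm converges superlinearly.

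We show that, with the longest predictor step, no such condition exists. On one fixed problem satisfying A1, the set of rational starting points that give superlinear convergence is not recursively enumerable. The same holds for the starting points that give A3, and for those that give A4. The underlying dichotomy, Theorem 7.1, also allows an inexact line search.

Our problem is a direct sum of two kinds of components, which interact only through the steplength. The *trap* is a problem of order five. It stays well centered while $\mu_{k+1}$ is much larger than $\mu_k^2$, but faster progress amplifies an off-diagonal error until convergence becomes linear. The *brake* prevents such progress. Its corrector steps simulate a universal machine, and it stops restricting the steplength when that machine halts.

Several ideas have precedents. Simulation of machines is the usual route to undecidability for dynamical systems [2], and error-tolerant simulations by polynomial differential equations appear in [6]. Those systems are designed for the purpose, while our iteration is prescribed. The simplex method is known to carry out hard finite computations [3, 4]. Our use of orders of magnitude as variables is in the spirit of the tropical analysis in [1]. That corrector steps center the iterates relative to the optimal face is the theme of Gonzaga and Tapia [5]. We know of no earlier undecidability theorem for the convergence rate of an interior-point method.

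*Notation.* The vector of ones is $e$ and the first unit vector is $e_1$. The entrywise product is $\circ$, and $v^2=v\circ v$ for a vector $v$. Norms are Euclidean or Frobenius. For nonnegative quantities, $f\asymp g$ means $f=O(g)$ and $g=O(f)$; for vectors it is meant entrywise. In Sections 3–5 the implied constants depend only on the fixed universal machine and the matrices built from it. Auxiliary letters are local to the section that defines them.

**2. The predictor-corrector algorithm.** For $X,S\succ0$ and $\tau>0$, define the *proximity*

$$\rho(X,S,\tau)=\|S^{1/2}XS^{1/2}/\tau-I\|_F=\big(\mathrm{Tr}\,(XS/\tau-I)^2\big)^{1/2}.$$

At a strictly feasible point, the HRVW/KSH/M direction with target $t\ge0$ is the unique solution of

$$U+\tfrac12(XVS^{-1}+S^{-1}VX)=tS^{-1}-X,\qquad A_i\bullet U=0,\qquad \sum_i\Delta y_iA_i+V=0.\tag{2.1}$$

Fix parameters with

$$\frac{\beta^2}{2(1-\beta)^2}\le\alpha<\beta<\frac12,\qquad 0<\beta_0\le\beta.\tag{2.2}$$

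The following is Algorithm 3.1 of [8] with scaling matrix $P=S^{1/2}$, a feasible start and zero tolerance.

ALGORITHM 2.1. *Start from a strictly feasible point with $\rho(X^0,S^0,\tau_0)\le\alpha$, where $\tau_0=\mu_0$. For $k=0,1,\dots$, perform two steps.*

*Predictor. Solve (2.1) at $(X^k,S^k)$ with $t=0$. Let $\breve\theta_k\le1$ be the largest number such that, for all $0\le\theta<\breve\theta_k$, the pair $(X^k+\theta U,S^k+\theta V)$ is positive definite and has proximity at most $\beta$ for the parameter $(1-\theta)\tau_k$. Choose $\theta_k\in[\hat\theta_k,\breve\theta_k]$, where*

$$\hat\theta_k=2\Big/\Big(1+\sqrt{1+4\|S^{1/2}UVS^{-1/2}\|_F/((\beta-\alpha)\tau_k)}\Big).$$

*Set $(\bar X^k,\bar S^k)=(X^k,S^k)+\theta_k(U,V)$ and $\tau_{k+1}=(1-\theta_k)\tau_k$. Stop if $\theta_k=1$.*

*Corrector. Solve (2.1) at $(\bar X^k,\bar S^k)$ with $t=\tau_{k+1}$, and take the full step to obtain $(X^{k+1},S^{k+1})$.*

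By [8, Lemma 3.5 and Theorem 3.6], the algorithm is well defined, and its iterates are strictly feasible with $\rho(X^k,S^k,\tau_k)\le\alpha$. It reduces the gap by a factor $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ iterations [8, Corollary 4.8]. Since $U\bullet V=0$, we have $\mu_k=\tau_k$.

We call step $k$ *long* if $\theta_k=\breve\theta_k$ or $\rho(\bar X^k,\bar S^k,\tau_{k+1})\ge\beta_0$. When $\breve\theta_k<1$, the first alternative implies the second, by continuity. Throughout,

$$r_k=\tau_{k+1}/\tau_k,\qquad g_k=\tau_k^2/\tau_{k+1}=\tau_k/r_k.$$

For a direct sum of problems and a block diagonal starting point, (2.1) splits into the corresponding systems for the summands. The iterates remain block diagonal, and the squared proximities add.

**3. Counter machines and quadratic maps.** We use the following form of the universality of register machines [14].

LEMMA 3.1. *There are an integer $q$, a map $T:\{0,1\}^q\to\{-1,0,1\}^q$ with $T(0)=0$, and a computable assignment of a vector $\nu_0\in\mathbb Z_+^q$ to each Turing machine $\mathcal M$, with the following property. The sequence $\nu_{j+1}=\nu_j+T(\operatorname{sgn}\nu_j)$ stays in $\mathbb Z_+^q$, and it reaches $0$ if and only if $\mathcal M$ halts on the empty input.*

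*Proof.* Take a universal register machine with increment and test-and-decrement instructions, and make it empty its registers before stopping. Add one counter for each instruction, equal to $1$ when that instruction is current and to $0$ otherwise. Let the stop instruction clear its own counter. Each move is then determined by the signs of the counters. Put $T=0$ on unused sign patterns. □

For $M>0$ and positive $v\in\mathbb R^q$, let

$$W=\sum_{a\in\{0,1\}^q}v^{16a},\qquad W_i=\sum_{a\in\{0,1\}^q}v^{16a}M^{4+4T_i(a)},\qquad Y=\sum_{i=1}^qv_i^{16},$$

where $v^{16a}=\prod_iv_i^{16a_i}$. Fix a multiple $L\ge100$ of $5$, large enough that there is a homogeneous polynomial map $\Phi$ of degree $2^L$ on $\mathbb R^{q+2}$ with

$$\Phi(1,M,v)=Y\cdot(M^4W,\ M^6W,\ v_1^2W_1,\dots,v_q^2W_q).\tag{3.1}$$

We factor $\Phi$ into quadratic maps. Let $\mathcal E_i=(\mathbb R^{q+2})^{\otimes2^i}$ for $0\le i<L$, and let $Q_i(x)=x\otimes x$ for $i<L-1$. Choose a homogeneous quadratic map $Q_{L-1}:\mathcal E_{L-1}\to\mathcal E_0$, with nonnegative integer coefficients, such that applying $Q_0,\dots,Q_{L-1}$ in turn gives $\Phi$. Let $Q$ be the quadratic map on $\mathcal E=\bigoplus_i\mathcal E_i$ that applies $Q_i$ to block $i$ and places the result in block $i+1$ modulo $L$.

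Given $M_0>1$ and $\delta>0$, a *pseudo-orbit* is a finite or infinite sequence of positive vectors $\omega_k\in\mathcal E_{k\bmod L}$ such that

$$\omega_0=\delta\,(1,M_0,M_0^{2\nu_{0,1}-1},\dots,M_0^{2\nu_{0,q}-1}),\qquad \tfrac12Q(\omega_k)\le\omega_{k+1}\le2Q(\omega_k).\tag{3.2}$$

We denote the first coordinate of $\omega_k$ by $c_k$, and put $\lambda_k=c_{k+1}/c_k^2$.

LEMMA 3.2. *Fix $\Lambda\ge1$. From $\nu_0$ one can compute integers $M_0$ and $\Gamma$ such that, for every $\delta>0$, every pseudo-orbit satisfies:*

*(a) $1/2\le\lambda_k\le2$ if $L$ does not divide $k+1$;*

*(b) $\lambda_{(j+1)L-1}\ge\Lambda$ if $\nu_j\ne0$, and $\lambda_{(j+1)L-1}\le1/\Lambda$ if $\nu_j=0$;*

*(c) $\lambda_k$ and all coordinates of $\omega_k/c_k$ lie in $[1/\Gamma_k,\Gamma_k]$, where $\Gamma_k=\Gamma^{1.01^k}$.*

*Proof.* Part (a) is immediate. Write $\omega_{jL}=c_{jL}(1,M_j,v_j)$. Since all coefficients are nonnegative,

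$$\omega_{jL+i}\asymp\omega_{jL}^{\otimes2^i}\quad(0\le i<L),\qquad\omega_{(j+1)L}\asymp\Phi(\omega_{jL}).$$

Thus $M_{j+1}\asymp M_j^2$, and so $\log M_j=2^j(\log M_0+O(1))$. We prove by induction that

$$\epsilon_j:=\max_i|\log v_{j,i}-(2\nu_{j,i}-1)\log M_j|\le\tfrac12\log M_j.\tag{3.3}$$

We have $\epsilon_0=0$. Suppose that (3.3) holds up to $j$, and let $a^*=\operatorname{sgn}\nu_j$. Then $v_{j,i}\ge M_j^{1/2}$ if $a_i^*=1$, and $v_{j,i}\le M_j^{-1/2}$ otherwise. Hence $v_j^{16a}\le M_j^{-8}v_j^{16a^*}$ for $a\ne a^*$. The term with index $a^*$ is therefore a largest term of $W$ and of each $W_i$, which gives

$$v_{j+1,i}\asymp v_{j,i}^2M_j^{4T_i(a^*)}.$$

It follows that $\epsilon_{j+1}\le2\epsilon_j+O(1+\|\nu_0\|+j)$, whence $\epsilon_{j+1}=O(2^j(1+\|\nu_0\|))$. This proves (3.3) for $j+1$ if $\log M_0$ is a sufficiently large multiple of $1+\|\nu_0\|$.

Next, $\lambda_{(j+1)L-1}\asymp YM_j^4W$, evaluated at $v_j$. This quantity is at least $M_j^{12}$ if $\nu_j\ne0$, and is $O(M_j^{-4})$ if $\nu_j=0$. So (b) holds for large $M_0$.

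Finally, the logarithms of the quantities in (c) are $O((1+\|\nu_0\|+j)2^j\log M_0)$, where $j=\lfloor k/L\rfloor$. Since $2^{1/100}<1.01$, part (c) follows. The implied constants are fixed numbers, so suitable $M_0$ and $\Gamma$ are computable from $\nu_0$. □

The lemma remains true when $\Gamma$ is increased.

**4. Simulation by corrector steps.** Let $\mathcal L\subset\mathbb R^{n_1}$ be a subspace containing $e$. Newton's method for the equation $(e+\xi)\circ(e+\sigma)=e$, with $\xi\in\mathcal L^\perp$ and $\sigma\in\mathcal L$, reads

$$\xi^++\sigma^++\xi\circ\sigma^++\sigma\circ\xi^+=\xi\circ\sigma,\qquad \xi^+\in\mathcal L^\perp,\quad\sigma^+\in\mathcal L.\tag{4.1}$$

Put $z=\xi+\sigma$ and $d=\|z\|$. If $d\le1/4$, then (4.1) has a unique solution, and $d^+\le d^2+2dd^+$. Using this bound, and also summing the coordinates of (4.1), we get

$$z^+=\xi\circ\sigma+O(d^3),\qquad e^Tz^+=0.\tag{4.2}$$

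We now construct $\mathcal L$ so that this iteration produces a pseudo-orbit.

By polarization, $Q(x)=R(Hx)^2$ for some rational matrices $H$ and $R$. By adding zero rows to $H$, we may give $R$ full row rank. We then add a new first row to $H$, which sums the first coordinates of the blocks of $x$, and a corresponding zero column to $R$. Finally, we replace $(H,R)$ by $(\eta H,\eta^{-2}R)$, with an integer $\eta$ so large that $4I-(HR)^THR\succ0$.

A rational positive definite matrix is the Gram matrix of rational vectors, by the $LDL^T$ factorization and the four-square theorem. So if $H$ has $\ell$ rows, there is a rational $\ell'\times\ell$ matrix $D$ with

$$D^TD=4I,\qquad\iota^TD=HR,\qquad\text{where }\iota=\begin{pmatrix}I\\0\end{pmatrix}\in\mathbb R^{\ell'\times\ell}.$$

Define three vectors in $\mathbb R^8$:

$$u=(1,1,3,-1,-1,-1,-1,-1)^T,\qquad w=(1,-1,0,\dots,0)^T,\qquad \chi=12w^2-u^2.$$

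The vectors $e,u,w$ are mutually orthogonal, $\|u\|^2=16$, $\|w\|^2=2$, and

$$u\circ w=w^2\circ w=w,\quad u\circ w^2=w^2,\quad u^Tw^2=2,\quad w^Tw^2=\chi^Tu=\chi^Tw=0.\tag{4.3}$$

Let $n_1=40\ell'$. Regard a vector of $\mathbb R^{n_1}$ as five $\ell'\times8$ matrices, called *layers* and indexed by $l\in\mathbb Z/5\mathbb Z$. For $t\in\mathbb R^\ell$, let $v_l(t)$ have $\iota tu^T$ in layer $l$, $Dtw^T$ in layer $l+1$, and zeros elsewhere. Then $\|v_l(t)\|^2=24\|t\|^2$. The ranges of the five maps $v_l$ are orthogonal to one another and to $e$. Let $\mathcal L$ be the span of these ranges and $e$.

At iteration $k$, we say that layer $l$ is in *stage* $s=k-l\pmod 5$. Let $z^{(s)},\sigma^{(s)},\xi^{(s)}$ denote the layers in stage $s$. If $e^Tz=0$, the orthogonal projection $\sigma$ of $z$ on $\mathcal L$ is given by

$$\sigma^{(s)}=\iota t^{(s)}u^T+Dt^{(s+1)}w^T,\qquad t^{(s)}=\tfrac1{24}\big(\iota^Tz^{(s)}u+D^Tz^{(s-1)}w\big).\tag{4.4}$$

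The simulated state is read from stage 1. Put $t=t^{(1)}$ and $x=-Rt/12$, and let $\omega$ be the block of $x$ with index $k\bmod L$. We measure the errors of the simulation by

$$\begin{aligned}
E_1&=\|z^{(0)}\|+\|z^{(4)}\|,&E_2&=\min_a\|z^{(1)}-a(w^2)^T\|,&E_3&=\|z^{(2)}u\|,\\
E_4&=\|z^{(2)}w\|+\|z^{(3)}u\|,&E_5&=\|z^{(3)}\|,&E_6&=\|x-\omega\|.
\end{aligned}$$

Their sum $G$ is $O(d)$. The next lemma shows that, to first order, each error is fed only by errors of smaller index. A superscript $+$ refers to iteration $k+1$.

LEMMA 4.1. *If $e^Tz=0$ and $d\le1/4$, then*

$$E_i^+=O\Big(d\sum_{j<i}E_j+G^2+d^3\Big),\qquad i=1,\dots,6.\tag{4.5}$$

*Moreover, up to errors $O(dG+d^3)$,*

$$t^+=-12(Hx)^2,\qquad\omega^+=Q(\omega),\qquad (z^+)^{(2)}=(\iota t)^2\chi^T,\qquad d^+=O(\|t\|^2).\tag{4.6}$$

*Proof.* By (4.3) and (4.4),

$$t^{(0)}=O(E_1),\quad t^{(2)}=O(E_2+E_3),\quad t^{(3)}=O(E_4),\quad t^{(4)}=O(E_1+E_5).$$

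Let $P_s=(z^{(s)}-\sigma^{(s)})\circ\sigma^{(s)}$. By (4.2), $(z^+)^{(s+1)}=P_s+O(d^3)$.

In stages 3 and 4 both factors are $O(G)$. Thus $P_3,P_4=O(G^2)$, which gives (4.5) for $i=1$.

In stage 0 we have $P_0=-(Dt)^2(w^2)^T+O(dE_1)$, which gives the case $i=2$. Since $\iota^TDt=-12Hx$, formula (4.4) also yields

$$t^+=-12(Hx)^2+O(dE_1+G^2+d^3).$$

Hence $x^+=Q(x)$ up to the same error. As $Q(x)=Q(\omega)+O(E_6^2)$, we obtain the case $i=6$ and the first two formulas in (4.6).

In stage 1, write $z^{(1)}=a(w^2)^T+O(E_2)$ and $y=Dt^{(2)}=O(E_2+E_3)$. By (4.4), $\iota^Ta=12t+O(E_1+E_2)$. Expanding with (4.3) gives

$$P_1=(\iota t)^2\chi^T+\big((a-2\iota t)\circ y\big)w^T+O\big(d(E_1+E_2)+G^2\big).$$

Therefore $P_1u=O(d(E_1+E_2)+G^2)$, which is the case $i=3$. Similarly $P_1w=O(d(E_1+E_2+E_3)+G^2)$.

In stage 2 we have $\sigma^{(2)}=O(E_2+E_3+E_4)$, which gives the case $i=5$. Furthermore,

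$$P_2u=(\iota t^{(2)})\circ(z^{(2)}u^2)+(Dt^{(3)})\circ(z^{(2)}w)+O(G^2)=O\big(d(E_2+E_3)+G^2\big).$$

With the bound on $P_1w$, this proves the case $i=4$. The last two formulas in (4.6) follow from the expressions for $P_0,\dots,P_4$. □

Let $\omega_0$ be as in (3.2). Choose $t_0$ as a fixed rational linear function of $\omega_0$, with $-Rt_0/12=\omega_0$ and $e^Tt_0=0$. This is possible because $R$ has full row rank and a zero column. Let $z_0$ have $12\iota t_0(w^2)^T$ in layer 4 and zeros elsewhere. Then $e^Tz_0=0$, and at $k=0$ we have $t=t_0$ and $G=0$.

Let $z_k=\xi_k+\sigma_k$ be the resulting iterates of (4.1). Let $i_0$ and $i_2$ be the coordinates at position $(1,1)$ of layers 0 and 2, and define

$$\pi_k=\frac{\sigma_{k+1,i_0}-\sigma_{k,i_0}}{1+\sigma_{k,i_0}}+\frac{\xi_{k+1,i_2}-\xi_{k,i_2}}{1+\xi_{k,i_2}}.\tag{4.7}$$

LEMMA 4.2. *Take $M_0,\Gamma$ as in Lemma 3.2, with $\Gamma$ larger than a suitable constant, and let $\delta\le\Gamma^{-400}$. Then the vectors $\omega_k$ form a pseudo-orbit, and for all $k$,*

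$$c_{k+1}\le c_k^{1.9},\qquad d_k\le c_k^{0.9},\qquad|\pi_k|\asymp c_k.$$

*Proof.* We show by induction that $\omega_0,\dots,\omega_k$ is a pseudo-orbit and that

$$c_k\le\Gamma_k^{-400},\quad\|t_k\|\le\Gamma_k^4c_k,\quad d_k\le\Gamma_k^{10}c_k,\quad E_{i,k}\le\Gamma_k^{20i-320}c_k.\tag{4.8}$$

This holds for $k=0$. Assuming it for $k$, we have

$$G_k=O(\Gamma_k^{-200}c_k),\qquad d_kG_k+d_k^3=O(\Gamma_k^{-190}c_k^2).\tag{4.9}$$

Appending the exact image $Q(\omega_k)$ gives a pseudo-orbit. By Lemma 3.2(c), its coordinates are at least $c_k^2/(\Gamma_k\Gamma_{k+1})\ge\Gamma_k^{-3}c_k^2$. So (4.6) and (4.9) show that $\omega_{k+1}$ satisfies (3.2). In particular, $\Gamma_k^{-1}c_k^2\le c_{k+1}\le\Gamma_kc_k^2$. Together with Lemma 4.1, this gives

$$c_{k+1}\le\Gamma_k^{-799},\quad\|t_{k+1}\|=O(\Gamma_k^3c_{k+1}),\quad d_{k+1}=O(\Gamma_k^9c_{k+1}),\quad E_{i,k+1}=O(\Gamma_k^{20i-329}c_{k+1}).$$

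One factor $\Gamma_k$ absorbs the constants, and $1.01(320-20i)\le328-20i$. This proves (4.8) for $k+1$. The bounds on $c_{k+1}$ and $d_k$ follow.

For the last assertion, note that $\pi_k=-\sigma_{k,i_0}-\xi_{k,i_2}+O(d_k^2)$. Since $5$ divides $L$, we have $c_k\asymp c_{k-1}^2$ whenever $k\not\equiv0\pmod5$. For such $k$, (4.6) and (4.9) give

$$t_{k,1}=-12\eta^2c_{k-1}^2\big(1+O(\Gamma^{-190})\big).$$

By (4.4), (4.6) and (4.9), the two terms of $\pi_k$ have the following values, up to $O(\Gamma^{-190}c_k)$.

| $k\bmod5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\sigma_{k,i_0}$ | $-12\eta c_k$ | $t_{k,1}$ | $0$ | $0$ | $0$ |
| $\xi_{k,i_2}$ | $0$ | $0$ | $12\eta c_k$ | $11t_{k,1}$ | $11t_{k-1,1}^2$ |

Each column has exactly one nonzero entry, and its absolute value is $\asymp c_k$. □

**5. Control of the steplength.** The *brake* is the following SDP of order $2n_1$, in which $(x,x')$ is the diagonal of $X$:

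$$\min\{e^Tx':\ x\in e+\mathcal L^\perp,\ x'\in\mathcal L,\ X\succeq0\}.\tag{5.1}$$

Its dual slacks are $S=\mathrm{Diag}(s,s')$ with $s\in\mathcal L$ and $s'\in e+\mathcal L^\perp$. The pair $X^*=\mathrm{Diag}(e,0)$, $S^*=\mathrm{Diag}(0,e)$ is a strictly complementary solution.

We consider points of the form

$$x=s'=e+\xi_k,\qquad s=x'=\tau(e+\sigma_k),\qquad X_{i_0,n_1+i_2}=X_{n_1+i_2,i_0}=h,\tag{5.2}$$

with all other off-diagonal entries zero. Such a point has gap $2n_1\tau$ and squared proximity

$$2\|z_k+\xi_k\circ\sigma_k\|^2+2(1+\sigma_{k,i_0})(1+\xi_{k,i_2})h^2/\tau.\tag{5.3}$$

We start at (5.2) with $k=0$ and

$$h_0=\varepsilon\delta,\qquad\tau_0=\varepsilon^2\delta.\tag{5.4}$$

The constant $\varepsilon\in(0,1)$ is chosen in Lemma 5.2. From now on $\delta$ is sufficiently small and satisfies Lemma 4.2. The brake will be a summand of a larger problem, so we make no assumption here on how the admissible steplengths are chosen.

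LEMMA 5.1. *The $k$th iterate of the brake is (5.2) with $(\tau,h)=(\tau_k,h_k)$. The $k$th predicted point is (5.2) with $(\tau,h)=(\tau_{k+1},\bar h_k)$. Here*

$$\bar h_k=\tfrac12(1+r_k)h_k,\qquad h_{k+1}=-\tfrac12\pi_k\bar h_k.\tag{5.5}$$

*In particular, $|\bar h_{k+1}|\asymp c_k|\bar h_k|$ and $\breve\theta_k<1$ for all $k$.*

*Proof.* For $t=0$, system (2.1) is solved by $V=-\mathrm{Diag}(s,0)$ and the matrix $U$ with diagonal $(0,-x')$ and off-diagonal entry $-h_k/2$. This gives the predicted point.

In the corrector, $S$ and $V$ are diagonal. The diagonal part of (2.1) consists of two copies of (4.1), and its off-diagonal part is the second formula in (5.5).

By Lemma 4.2, $|\pi_k|\asymp c_k$, so $h_k\ne0$. Therefore (5.3) tends to infinity along the predictor as $\theta\to1$. □

Put $\gamma=\beta_0^2/8$ and $\bar h_{-1}=\sqrt{\tau_0}$. At the $k$th predicted point, (5.3) lies between $\bar h_k^2/\tau_{k+1}$ and $3\bar h_k^2/\tau_{k+1}+\gamma$. Hence $\bar h_k^2\le\tau_{k+1}$ for all $k\ge-1$.

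We say that the brake is *engaged* at step $k$ if $\bar h_k^2\ge\gamma\tau_{k+1}$. It is engaged at step $-1$. When it is not engaged, its squared proximity at the predicted point is at most $\beta_0^2/2$. Define

$$\Theta_k=\bar h_{k-1}^4/\bar h_k^2\qquad(k\ge0).$$

By (5.4) and Lemma 5.1, $\bar h_k^2/\bar h_{k-1}^2=O(\delta)$. The definitions now give

$$\text{engaged at step }k-1\ \Longrightarrow\ g_k\le\Theta_k/\gamma^2,\tag{5.6}$$

$$\text{engaged at step }k\ \Longrightarrow\ g_k\ge\gamma\Theta_k\ \text{ and }\ r_k=O(\delta/\gamma).\tag{5.7}$$

LEMMA 5.2. *Let $\varepsilon_1>0$. There are a constant $\Lambda$ for Lemma 3.2, a rational $\varepsilon\in(0,1)$ and an integer $J$, all independent of $\mathcal M$, $\delta$ and the steplengths, such that:*

*(a) if $\mathcal M$ does not halt, then $\Theta_k\le\varepsilon_1$ for all $k$, and $1.01^{-k}\log(1/\Theta_k)$ is bounded;*

*(b) if $\mathcal M$ halts, there is $k_1\ge1$ with $\Theta_k\le\varepsilon_1$ for $k<k_1$ and $\Theta_k>1/\gamma$ for $k\ge k_1+J$.*

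*Proof.* By (5.4), Lemma 5.1 and $c_0=\delta$,

$$\Theta_0\asymp\Theta_1\asymp\varepsilon^2,\qquad\Theta_{k+1}\asymp\Theta_k/\lambda_{k-1}^2\quad(k\ge1).$$

Lemma 3.2(a) then gives $\Theta_k\asymp\Theta_{jL+1}$ for $jL<k\le(j+1)L$, and

$$\Theta_{(j+1)L+1}/\Theta_{jL+1}\asymp\lambda_{(j+1)L-1}^{-2}.$$

By Lemma 3.2(b), we can fix $\Lambda$ so that this ratio is at most $1$ when $\nu_j\ne0$ and at least $2$ when $\nu_j=0$. If $\nu_0,\dots,\nu_{j-1}$ are nonzero, then $\Theta_k=O(\varepsilon^2)$ for $k\le(j+1)L$. Fix $\varepsilon$ so that this bound is at most $\varepsilon_1$. Part (a) follows, its last assertion by summing the bounds $\log\lambda_i\le1.01^i\log\Gamma$.

If $\mathcal M$ halts, then $\Theta_k\to\infty$. Let $k_1$ be the first index with $\Theta_{k_1}>\varepsilon_1$. By then the counters have reached $0$, where they remain. So for $k\ge k_1$, $\Theta_k$ is at least a constant multiple of $2^{(k-k_1)/L}\varepsilon_1$. This proves (b). □

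**6. An unstable problem of order five.** For an integer $K\ge1$, let

$$B=\begin{pmatrix}K&1-K\\1-K&K-1\end{pmatrix},\qquad\text{so that }Be=e_1\text{ and }(Be_1)_1=K.$$

The *trap* is the following SDP, in which $X$ has diagonal $(x_1,z,x_2,p_1,p_2)$:

$$\min\{z+e^Tp:\ x+Bp=e,\ X_{12}=0,\ X\succeq0\}.\tag{6.1}$$

Its dual slacks are

$$S=\begin{pmatrix}s_1&f\\f&1\end{pmatrix}\oplus\mathrm{Diag}(s_2,q_1,q_2),\qquad q=e+Bs.$$

The gap is $e^Ts+z+e^Tp$. Taking $X$ diagonal, $s=p=0$ and $z=f=0$ gives a strictly complementary solution. We start with $X$ diagonal and

$$s=p=\tau_0e,\qquad z=\tau_0,\qquad f=\tau_0^3.\tag{6.2}$$

By (2.1), $X$ remains diagonal. The squared proximity is

$$\|x\circ s/\tau-e\|^2+\|p\circ q/\tau-e\|^2+(z/\tau-1)^2+2x_1zf^2/\tau^2.\tag{6.3}$$

Our final problem is the direct sum of the brake and $N$ copies of the trap, started at (5.2), (5.4) and (6.2). This starting point has $\mu_0=\tau_0$, and its proximity tends to $0$ with $\delta$. We run Algorithm 2.1 with long steps.

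The copies of the trap evolve identically. So each has proximity at most $b:=\beta/\sqrt N$ at every iterate and every predicted point. If the brake is not engaged at step $k$, each copy has proximity at least $b\beta_0/(\sqrt2\beta)$ at the $k$th predicted point.

From here on, the constants in $O(\cdot)$ and $\asymp$ depend only on $\beta_0/\beta$, while those in $O_K(\cdot)$ may also depend on $K$ and $b$. We first take $b$ sufficiently small, then $K$ sufficiently large in terms of $b$. The number $\delta$, which bounds every $\tau_k$, is taken small last.

LEMMA 6.1. *Consider a strictly feasible point of the trap with $X$ diagonal and proximity at most $b$ for a parameter $\tau\le\delta$. Let hats denote the values after a full step (2.1) with $t\in\{0,\tau\}$. Put $\Delta=s_1-f^2$ and $u=\hat x_1-x_1$. Then*

$$\hat f=f\,\frac{z-t-u\Delta}{x_1\Delta+z},\qquad\hat z=t-x_1f\hat f-f^2u,\tag{6.4}$$

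$$x_1(\hat s_1-f\hat f)=t-u\Delta,\qquad x_2\hat s_2=t-s_2(\hat x_2-x_2),\qquad q_i\hat p_i=t-p_i(\hat q_i-q_i).\tag{6.5}$$

*The vectors $x,q,\hat x,\hat q$ equal $e+O_K(\tau)$. The numbers $s_i,p_i,z,\Delta$ equal $\tau(1+O(b))$, and $f^2=O(b^2\tau)$. Finally,*

$$\hat s=te+f\hat fe_1+O_K(\tau^2),\qquad\hat p=te+O_K(\tau^2).\tag{6.6}$$

*Proof.* Put $v=\hat s_1-s_1$ and $w=\hat f-f$. The entries $(1,1)$, $(1,2)$ and $(2,2)$ of (2.1) read

$$\hat x_1\Delta+x_1(v-wf)=t,\qquad x_1(ws_1-vf)+zw=-2tf,\qquad\hat z\Delta=ts_1+zwf.$$

The first two equations give $(x_1\Delta+z)w=-f(t+\hat x_1\Delta)$. Substitution yields (6.4) and the first formula in (6.5). The other formulas in (6.5) are the scalar blocks of (2.1).

The gap is $O(\tau)$, so $s,p=O(\tau)$ and $x,q=e+O_K(\tau)$. The estimates for $s_i,p_i,z,f,\Delta$ then follow from (6.3). By (6.4) and (6.5),

$$\|\hat s\|+\|\hat p\|=O(\tau)\big(1+\|\hat x-x\|+\|\hat q-q\|\big).$$

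Since $\hat x-x=B(p-\hat p)$ and $\hat q-q=B(\hat s-s)$, we get $\hat s,\hat p=O(\tau)$ for small $\tau$. Hence $\hat x,\hat q=e+O_K(\tau)$, and (6.5) gives (6.6). □

Bars will denote values at the predicted point, and $u_k$ the value of $u$ in the $k$th corrector. Define

$$F_k=\frac{|\bar f_k|}{\sqrt{\tau_{k+1}}},\qquad\varphi_k=\frac{|\bar f_k|}{\tau_{k+1}},\qquad\zeta_k=\frac{\bar z_k}{\tau_{k+1}}-1,\qquad a_k=K\tau_k^2+F_k^2.$$

Also put $\psi_0=0$ and $\psi_{k+1}=F_k^2(|\zeta_k|+|u_k|)$. Note that $F_k,\zeta_k,u_k=O(b)$.

In a predictor, (6.4) gives $\hat f=(\frac12+O(b))f$ and $\hat z=-(\frac12+O(b))f^2$. Hence

$$0.4|f_k|\le|\bar f_k|\le|f_k|,\qquad0.4F_k^2\le-\hat z/\tau_{k+1}\le3.75F_k^2,\qquad f_k^2/\tau_k\asymp r_kF_k^2.\tag{6.7}$$

In a corrector, it gives

$$f_{k+1}=-\big(\tfrac12+O(b)\big)\big(u_k\bar\Delta_k/\tau_{k+1}-\zeta_k\big)\bar f_k.\tag{6.8}$$

It follows that $f_k^2/\tau_k=O(b^4)$ and $\psi_k=O(b^3)$ for all $k$. By (6.2), (6.4), (6.6) and (6.8), the $k$th iterate satisfies

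$$z=\tau_k(1+O(\psi_k)),\qquad s=\tau_k\big(e+O(\psi_k)+O_K(\tau_k)\big),\qquad p=\tau_k\big(e+O_K(\tau_k)\big).\tag{6.9}$$

We must exclude cancellation in (6.8). Call step $k$ *regular* if

$$r_k\le\tfrac12,\qquad u_k\bar\Delta_k/\tau_{k+1}-\zeta_k\ge a_k/20,\qquad|u_k|+|\zeta_k|\le4a_k.$$

A regular step has $|\bar f_{k+1}|\asymp|f_{k+1}|\asymp a_k|\bar f_k|$. Since $a_k=(Kg_k+\varphi_k^2)\tau_{k+1}$, it satisfies

$$r_{k+1}F_{k+1}^2\asymp a_k^2F_k^2,\qquad\psi_{k+1}\le4a_kF_k^2,\tag{6.10}$$

$$\varphi_{k+1}\asymp g_{k+1}(Kg_k+\varphi_k^2)\varphi_k.\tag{6.11}$$

LEMMA 6.2. *There is $\kappa>0$, depending only on $\beta_0/\beta$, such that the following hold whenever all steps before step $k$ are regular:*

*(a) $g_k=O(b)$, and in particular $g_k\le1$;*

*(b) if the brake is not engaged at step $k$, then $\max\{g_k,F_k\}\ge\kappa b$;*

*(c) step $k$ is regular if $k=0$, or if $\varphi_{k-1}\le1$, or if the brake is not engaged at step $k$.*

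*Proof.* We drop the index $k$ and write $\tau'=\tau_{k+1}$. Hats refer to the predictor. By (6.7) and (6.10), $f^2/\tau=O(r)$ and $\psi=O(\sqrt r)$. Using (6.6), (6.9) and $Be=e_1$, we obtain

$$q-\hat q=\tau\big(e_1+O_K(\sqrt r+\tau)\big),\qquad\hat x-x=\tau\big(e_1+O_K(\tau)\big)=O(\tau).$$

So (6.5) gives $\hat p=\tau^2(e_1+O_K(\sqrt r+\tau))$ and $\hat s=O(f^2+\tau^2)$. The predicted point is $r$ times the iterate plus $1-r$ times the hatted point. Therefore

$$\begin{aligned}
\bar p/\tau'&=e+g\big(e_1+O_K(\sqrt r+\tau)\big),\\
\bar s/\tau'&=e+O(\psi+F^2+g)+O_K(\tau),\\
\zeta&=(1-r)\hat z/\tau'+O(\psi).
\end{aligned}\tag{6.12}$$

(a) If $g\ge b$, then $r\le\delta/b$, and (6.12) gives $g/2\le\bar p_1/\tau'-1=O(b)$. Thus $g=O(b)$ in all cases. In particular, $\tau\le r$.

(b) We have $g\sqrt r=\sqrt{g\tau}\le\sqrt\tau$. By (6.3), (6.7) and (6.12), the proximity of the trap at the predicted point is $O(g+F+b^3)+O_K(\sqrt\tau)$. It is also at least $b\beta_0/(\sqrt2\beta)$. For small $b$ and $\delta$, this proves (b).

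(c) Applied to the corrector, (6.6) gives the new value $p^+=\tau'e+O_K(r^2\tau^2)$. Hence

$$u=\big(B(\bar p-p^+)\big)_1=K\tau^2+O_K(\sqrt r\,\tau^2).\tag{6.13}$$

It suffices to verify three conditions:

(i) $r\le1/2$;

(ii) the error term in (6.13) is at most $a/20$ in absolute value;

(iii) the term $O(\psi)$ in the formula for $\zeta$ is at most $a/20$ in absolute value.

Indeed, $\bar\Delta/\tau'\in[0.9,1.1]$, so these conditions and (6.7) give

$$u\bar\Delta/\tau'-\zeta\ge0.9K\tau^2+0.2F^2-0.105a\ge a/20,\qquad|u|+|\zeta|\le K\tau^2+3.75F^2+0.1a\le4a.$$

Suppose first that $F\ge\kappa b$. Then $r=O(f^2/(\tau F^2))=O(b^2)$, which gives (i). Also $a\ge\kappa^2b^2$, so (ii) holds for small $\delta$, and (iii) holds because $\psi=O(b^3)$.

Now suppose that $F<\kappa b$. By (b), either the brake is engaged or $g\ge\kappa b$. By (5.7) in the first case, and by $r=\tau/g$ in the second, $r$ tends to $0$ with $\delta$, uniformly in $k$ and $\mathcal M$. This gives (i) and (ii).

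Condition (iii) is trivial for $k=0$. If $\varphi_{k-1}\le1$, then $F_{k-1}^2\le\tau$ and $a_{k-1}\le(Kg_{k-1}+1)\tau$. By (6.10) and part (a) for step $k-1$,

$$\psi=O(b+1/K)\,K\tau^2,$$

which gives (iii). In the remaining case the brake is not engaged, so $r\le\tau/(\kappa b)$. Using $F_{k-1}^2\le a_{k-1}$ and (6.10), we get

$$\psi^{3/2}=O(a_{k-1}^2F_{k-1}^2)=O(rF^2)=O(\tau F^2/b)=O\big(a^{3/2}/(b\sqrt K)\big).$$

This gives (iii) when $Kb^2$ is large. □

**7. Local convergence.** We can now prove the main result.

THEOREM 7.1. *Let $\alpha,\beta,\beta_0$ satisfy (2.2). There exist an SDP with rational data satisfying A1, a constant $r_*>0$, and a computable map from Turing machines $\mathcal M$ to rational, strictly feasible starting points of proximity at most $\alpha$, with the following property. Every run of Algorithm 2.1 with long steps from the point assigned to $\mathcal M$ is infinite and has $\mu_{k+1}\le\mu_k/2$ for all $k$. Moreover:*

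*(i) if $\mathcal M$ does not halt, then $\log\mu_{k+1}/\log\mu_k\to2$, and both A3 and A4 hold;*

*(ii) if $\mathcal M$ halts, then $\mu_{k+1}\ge r_*\mu_k$ for all large $k$, and both A3 and A4 fail.*

*The same statement holds for the dual direction, given by $P=X^{-1/2}$.*

*Proof.* Take the direct sum of Section 6, with $N$ and $K$ fixed as there. It does not depend on $\mathcal M$, and it satisfies A1 because its summands do.

Let $C_1\ge1$ be an upper constant in (6.11). Fix $0<\varepsilon_2<\kappa b$ with $C_1(K+1)\varepsilon_2\le1$. Apply Lemma 5.2 with $\varepsilon_1=\gamma^2\varepsilon_2$ to obtain $\Lambda$, $\varepsilon$ and $J$. Given $\mathcal M$, compute $\nu_0$, $M_0$ and $\Gamma$. Then choose a rational $\delta\le\Gamma^{-400}$ that meets the smallness requirements of Sections 5–7, including

$$(C_1(K+1))^J\delta\le1.\tag{7.1}$$

These requirements are finite in number and independent of $\mathcal M$. The starting point is therefore rational and computable from $\mathcal M$. The run is infinite by Lemma 5.1.

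We first claim that if $\Theta_0,\dots,\Theta_k\le\varepsilon_1$, then

$$\text{step }k\text{ is regular},\qquad\varphi_k\le\tau_0,\qquad\text{and the brake is engaged at step }k.\tag{7.2}$$

Assume this for the earlier steps. Lemma 6.2(c) gives regularity, and (5.6) gives $g_k\le\varepsilon_2$. For $k=0$ we have $\varphi_0\le\tau_0^3/\tau_1=g_0\tau_0\le\tau_0$. For $k>0$, (6.11) gives

$$\varphi_k\le C_1\varepsilon_2(K+1)\varphi_{k-1}\le\tau_0.$$

Thus $g_k<\kappa b$ and $F_k\le\varphi_k<\kappa b$. By Lemma 6.2(b), the brake is engaged. This proves the claim.

*Suppose that $\mathcal M$ does not halt.* By Lemma 5.2(a), (7.2) holds for all $k$. Hence $\gamma\Theta_k\le g_k\le1$, and $1.01^{-k}\log(1/g_k)$ is bounded. On the other hand, $\tau_{k+1}\le\bar h_k^2/\gamma$. By Lemmas 4.2 and 5.1, $\log(1/\tau_k)$ is therefore at least a positive multiple of $1.9^k$ for large $k$. Since

$$\log(1/\tau_{k+1})=2\log(1/\tau_k)-\log(1/g_k),$$

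we conclude that $\log\tau_{k+1}/\log\tau_k\to2$.

In the brake, $d_k\to0$ and $h_k^2/\tau_k\le4\bar h_k^2/\bar h_{k-1}^2\to0$. In the trap, $F_k=\varphi_k\sqrt{\tau_{k+1}}\to0$, so $\psi_k\to0$ and $f_k^2/\tau_k\to0$. Now (5.3), (6.3) and (6.9) give A3. The diagonal entries of $X^kS^k$ are $O(\tau_k)$ and the others are $O(|h_k|+|f_k|)$, which gives A4.

*Suppose that $\mathcal M$ halts.* Let $k_1$ be as in Lemma 5.2(b), and put $k_2=k_1+J$. For $k<k_1$ we have (7.2). For $k_1\le k<k_2$, induction with Lemma 6.2, (6.11) and (7.1) shows that step $k$ is regular and that

$$\varphi_k\le(C_1(K+1))^{k-k_1+1}\tau_0\le1.$$

Let $k\ge k_2$, and suppose that all earlier steps are regular. Then $g_k\le1<\gamma\Theta_k$, so by (5.7) the brake is not engaged. By Lemma 6.2(c), step $k$ is regular too. Hence all steps are regular, and

$$\max\{g_k,F_k\}\ge\kappa b\qquad(k\ge k_2).\tag{7.3}$$

Since $f_0\ne0$, (6.7) and (6.11) also show that $\varphi_k>0$ for all $k$.

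Assume that $F_k<\kappa b$ for all $k\ge k_2$. Then $g_k\ge\kappa b$, and (6.11) gives

$$\varphi_{k+1}\ge\kappa'b(Kb+\varphi_k^2)\varphi_k\qquad(k\ge k_2),$$

where $\kappa'>0$ depends only on $\beta_0/\beta$. As $Kb^2$ is large, $\varphi_k$ at least doubles at each step. So $\varphi_k\to\infty$, and eventually $\varphi_{k+1}\ge\varphi_k^{5/2}$. But $g_j\le1$ for all $j$, whence

$$\varphi_k\le\tau_{k+1}^{-1/2}\le\tau_0^{-2^k}.$$

These two growth rates are incompatible.

Therefore $F_k\ge\kappa b$ for some $k\ge k_2$. Since $a_k\ge F_k^2$ and $F_{k+1}=O(b)$, (6.10) gives $r_{k+1}\ge r_*$, where $r_*$ is a fixed positive multiple of $b^4$. Then $g_{k+1}\le\delta/r_*<\kappa b$, and (7.3) forces $F_{k+1}\ge\kappa b$. By induction, $F_j\ge\kappa b$ and $r_j\ge r_*$ for all $j>k$.

By (6.7), $f_j^2/\tau_j$ is then bounded away from zero for $j>k$. So A3 fails by (6.3). Assumption A4 fails because $x_1f$ is an entry of $XS$.

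Finally, interchanging the primal and dual affine spaces turns (2.1) into the direction given by $P=X^{-1/2}$. It preserves rationality, the gap, the proximity, A1, A3 and A4. □

COROLLARY 7.2. *Run Algorithm 2.1 with $\theta_k=\breve\theta_k$ on the problem of Theorem 7.1. For each of the following properties, the set of admissible rational starting points whose run has that property is not recursively enumerable, and hence not decidable:*

*(a) the gap converges Q-superlinearly;*

*(b) the gap converges R-superlinearly;*

*(c) $\mu_{k+1}/\mu_k^{1+\sigma}$ is bounded, for a given $\sigma\in(0,1)$;*

*(d) A3 holds;*

*(e) A4 holds.*

*Proof.* Each property holds for the point assigned to $\mathcal M$ exactly when $\mathcal M$ does not halt. The set of such machines is not recursively enumerable. □

Consequently, any procedure that issues only correct certificates of superlinear convergence must fail to certify some superlinearly convergent runs on this one problem. This is so even if it may inspect arbitrarily many iterates.

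**8. Further remarks.** The hypotheses on the iterates in [8, 10, 19] cannot be removed when the longest step is used. By Corollary 7.2, they also cannot be replaced by a necessary and sufficient condition that an algorithm could check. On the starting points constructed here, A4 is exactly equivalent to superlinear convergence, and verifying it amounts to proving that a machine never halts. Checkable criteria, such as those of [20, 21], must therefore leave some cases uncovered.

The theorem concerns exact arithmetic and specially chosen starting points. The order of our problem is fixed but enormous, although after a permutation all its iterates are block diagonal with blocks of order at most two. The problem violates A2, because the simulation takes place in an optimal face of positive dimension. We do not know whether undecidability persists under A2, or from starting points that are multiples of the identity.

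The iteration (4.1) is the ordinary corrector of linear programming. The choice of direction matters in Lemma 5.1, where the entry $h$ restricts the steplength without acting back on the diagonal. That argument does not apply to the Nesterov-Todd direction, and we make no claim about it. Nor do we make a claim about steplength rules that fail to be long.
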